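# Sparse Stochastic Bandits with Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sparse bandit problem, exactly $s$ of the $d$ arms have a positive mean. We let the means, and the set of positive arms, change at unknown times, so that the $T$ rounds form $L$ stationary pieces. When the positive means are at least $\varepsilon$, we prove that the minimax regret is
$$\min\left\{T,\ \sqrt{dLT},\ \frac{Ld}{\varepsilon^2}+\frac{\sqrt{sLT}}{\varepsilon}\right\}$$
up to logarithmic factors, and that this rate is attainable without knowing $s$. The result comes from a theorem on arbitrary classes of mean vectors. Up to powers of $\log T$ and an additive $\sqrt{LT}$, the minimax regret with switches equals $L$ times the value of a stationary problem, a finite-horizon relative of the Graves–Lai program. The equivalence loses no factor depending on the number of arms, the gaps, or the size of the class.

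## 1 Introduction

In the stochastic multi-armed bandit problem, a learner pulls one of $d$ arms at each of $T$ rounds and observes a noisy version of its mean $\mu_i$. Its regret is the reward lost by not always pulling a best arm. With gaps $\Delta_i=\max_j\mu_j-\mu_i$, the optimal regret has order $\sum_{\Delta_i>0}\log(T)/\Delta_i$ on a fixed problem (Lai and Robbins, 1985), and $\sqrt{dT}$ in the worst case (Audibert and Bubeck, 2009).

Kwon, Perchet and Vernade (2017) asked whether $d$ can be replaced by $s$ when the learner knows that exactly $s$ arms are *good*, meaning that their mean is positive. In a range of parameters that they call strong sparsity, they showed that the coefficient of $\log T$ involves only the good arms. The reason is that a seemingly bad arm cannot be the best one unless a seemingly good arm is bad, and observing the good arms rules this out. They left open the case of unknown $s$. The stationary asymptotics have since been treated by general methods built on the program of Graves and Lai (1997); see Combes et al. (2017) and Degenne et al. (2020).

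With constant means, this mechanism saves a term that is logarithmic in $T$. More is at stake when the means can change. The learner must then keep checking the arms it has rejected, and the regret with $L$ pieces has order $\sqrt{dLT}$, up to logarithms, even when the gaps are large (Auer et al., 2002; Garivier and Moulines, 2011). Suppose, however, that the number of good arms is conserved, as when $s$ transmitters hop among $d$ channels. Then every arrival comes with a departure, and watching $s$ arms may be enough. We ask how much this saves, and how to compute the saving for any other prior knowledge.

Several works address switching bandits with structure. Auer et al. (2019) and Chen et al. (2019) obtained $\sqrt{LT}$ rates without knowing $L$. Wei and Luo (2021) turn an optimistic policy with stationary regret $c_1\sqrt t+c_2$ into one with switching regret $\tilde O((c_1+c_2/c_1)\sqrt{LT})$. Related reductions are due to Wang (2022) and Gerogiannis et al. (2025). In the sparse problem the search for the good arms makes $c_2$ of order $d$, so that bound does not go below $\sqrt{dLT}$.

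Other notions of sparsity have also been studied. Sparse loss vectors help against a fixed arm (Bubeck et al., 2018), but Zheng et al. (2019) proved that 2-sparse losses still force switching regret $\Omega(\sqrt{dLT})$. Azizi et al. (2022) assume that few arms are ever optimal, whereas here every arm may have its turn.

### 1.1 Contributions

We associate with any class of mean vectors a *certification cost* $\Gamma(n)$, defined with constant environments only. It is the least budget with which a policy can both control its regret over $n$ rounds and gather evidence against each alternative, in proportion to the extra reward that the alternative offers. We prove that, for every class, the minimax regret $R(L,T)$ satisfies
$$c\,L\,\Gamma(T/L)\ \le\ R(L,T)+\sqrt{LT}\ \le\ C\,L\,\Gamma(T/L)\log^8T,\qquad 2\le L\le T, \tag{1}$$
with universal constants $c$ and $C$.

We then compute the regret in two settings.

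- For sparse bandits we obtain the rate stated in the abstract (Theorem 3). For constant $\varepsilon$ and long pieces it is $\sqrt{sLT}$, the rate of an $s$-armed problem. The learner only needs to know that $s$ is conserved, not its value.
- For any finite-armed class on a grid, and long pieces, $L\Gamma(T/L)$ has order $\sqrt{GLT}$ up to a logarithm, where $G$ is given by a linear program (Theorem 4). We solve this program for sparse vectors up to a constant factor.

## 2 The Switching Bandit Problem

Let $\mathcal A$ be a finite or countable set of arms, and let $\Theta\subset[-1,1]^{\mathcal A}$ be a known class of *models*. Write $\mu_*=\sup_a\mu_a$. An *environment* is a sequence $\mu(1),\dots,\mu(T)$ of models, fixed before play. Its *pieces* are the maximal intervals on which it is constant.

At round $t$, a possibly randomized policy pulls an arm $I(t)$ and observes $X(t)=\mu_{I(t)}(t)+\xi_t$, where the $\xi_t$ are independent standard Gaussian variables. Set
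$$\operatorname{Reg}(T)=\sum_{t=1}^T\big(\mu_*(t)-\mu_{I(t)}(t)\big),\qquad R(L,T)=\inf_{\text{policies}}\ \sup\ \mathbb E[\operatorname{Reg}(T)],$$
where the supremum is over environments with at most $L$ pieces. Throughout, $T\ge2$, and $c,C$ denote positive universal constants.

The *sparse class* $\mathcal S(d,s,\varepsilon)$ consists of the vectors of $[-1,1]^d$ with $s$ components at least $\varepsilon$ and $d-s$ nonpositive components.

Let $\mathbb P_\mu$ be the law of play in the constant environment $\mu$. The *evidence* against another model $\lambda$, over a set $W$ of rounds, is
$$D_W(\mu,\lambda)=\sum_{t\in W}\big(\lambda_{I(t)}-\mu_{I(t)}\big)^2 .$$
We write $D_n$ when $W=\{1,\dots,n\}$.

**Definition 1.** A policy with horizon $n$ is an *$(n,\gamma)$-certifier* for $\Theta$ if, for all $\mu,\lambda\in\Theta$,
$$\mathbb E_\mu[\operatorname{Reg}(n)]\le\gamma, \tag{C1}$$
$$\mathbb P_\mu\Big[n(\lambda_*-\mu_*)\le\gamma\big(1+D_n(\mu,\lambda)\big)\Big]\ge\tfrac12 . \tag{C2}$$
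For real $n\ge1$, the *certification cost* $\Gamma(n)$ is the infimum of the $\gamma\ge\sqrt n$ such that an $(m,\gamma)$-certifier exists for every power of two $m\le n$.

Every policy is an $(m,2m)$-certifier. Running an $(m,\gamma)$-certifier twice gives a $(2m,2\gamma)$-certifier. Hence
$$\Gamma(n)\le\Gamma(2n)\le2\Gamma(n). \tag{2}$$

## 3 Lower Bound

We first show that a policy able to cope with switches must be a certifier.

**Theorem 1.** *For every class $\Theta$ and all $2\le L\le T$,*
$$R(L,T)\ \ge\ \frac{L\,\Gamma(T/L)-12\sqrt{LT}}{2400}.$$

**Remarks.** The Graves–Lai constraint asks for evidence of order $\log n$ against every confusing alternative. Condition (C2) asks instead for about $n(\lambda_*-\mu_*)/\gamma$. At that rate, a switch to $\lambda$ produces one unit of evidence by the time it has cost $\gamma$.

Regret is traded against information in a similar way in the decision-estimation coefficient of Foster et al. (2021). Their general upper bounds also involve an estimation complexity, such as $\log|\Theta|$, and no such term appears in (1).

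The proof hides a switch in a window where the policy gathers little information, an idea of Garivier and Moulines (2011).

**Lemma 1.** *Let $g=\lambda_*-\mu_*>0$, and let $W$ be an interval of $w$ rounds. Let $\mathbb Q$ be the law of play when the model is $\mu$ before $W$ and $\lambda$ from the start of $W$ onward. Suppose that the expected regret on $W$ under $\mathbb Q$ is at most $r$, and that $wg\ge\max\{400r,4/g\}$. Then $\mathbb P_\mu[D_W\le1]\le1/8$.*

*Proof.* Let $E=\{D_W\le1\}$ and $\delta_t=\mu_{I(t)}-\lambda_{I(t)}$. On $E$,
$$\sum_{t\in W}(\lambda_*-\lambda_{I(t)})\ge wg-\sum_{t\in W}|\delta_t|\ge wg-\sqrt w\ge wg/2 .$$
Thus $\mathbb Q[E]\le 2r/(wg)\le1/200$.

At the end of $W$, the density of $\mathbb P_\mu$ with respect to $\mathbb Q$ is $Y=\exp(\sum_{t\in W}\delta_t\xi_t-D_W/2)$, where $\xi_t$ is the noise under $\mathbb Q$. The variable $Y^2e^{-D_W}$ is the terminal value of an exponential martingale of mean one. By Cauchy–Schwarz,
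$$\mathbb P_\mu[E]^2\le\mathbb Q[E]\ \mathbb E_{\mathbb Q}[Y^2\mathbf 1_E]\le e/200<1/64 .\qquad\square$$

*Proof of Theorem 1.* Take a policy whose expected regret is at most $r$ in every environment of length $n$ with at most two pieces. Let $g=\lambda_*-\mu_*>0$, and let $w$ be the least integer with $wg\ge\max\{400r,4/g\}$.

Apply Lemma 1 to $\lfloor n/w\rfloor$ disjoint windows. By Markov's inequality, with probability at least $3/4$, at least half of them have $D_W>1$. In that case $1+D_n\ge n/(2w)$. Since $wg\le400r+4/g+2$,
$$\mathbb P_\mu\big[ng\le(800r+8/g+4)(1+D_n)\big]\ge3/4 . \tag{3}$$
If $g\le1/\sqrt n$ then $ng\le\sqrt n$, and otherwise $8/g\le8\sqrt n$. So the policy is an $(n,800r+12\sqrt n)$-certifier. The same argument applies to its truncations. With $n=\lfloor T/L\rfloor$, this gives
$$\Gamma(T/L)\le800R(2,n)+12\sqrt{T/L}.$$

Now fix a policy with horizon $T$, and consider $\lfloor L/2\rfloor$ consecutive blocks of length $n$. Once the environment is fixed on the earlier blocks, the policy acts on the next one as a randomized policy with horizon $n$. We can therefore choose at most two pieces there that make its expected regret at least $R(2,n)$, up to an arbitrarily small error. Extending the last piece to time $T$ gives
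$$R(L,T)\ge\tfrac L3\,R\big(2,\lfloor T/L\rfloor\big), \tag{4}$$
and the theorem follows. $\square$

## 4 Patrol

### 4.1 The Patrol algorithm

There are two obstacles to a converse. First, a certifier's evidence may be spread over many arms, each pulled too rarely for its mean to be learned, so that later observations have nothing to be compared with. Second, a certifier guarantees nothing if a switch occurs while it runs. We handle the first obstacle by measuring a random sample of its pulls accurately, and the second by running certifiers of all lengths at random times.

The inputs are $T$, policies $A_0,A_1,\dots$ where $A_j$ has horizon $2^j$, and numbers $\gamma_j$ satisfying
$$2^{j/2}\le\gamma_j\le\gamma_{j+1}\le2\gamma_j . \tag{5}$$
Put $b=1000\lceil\log_2T\rceil$. A *probe of level $h$* pulls one arm $bh$ times, and its *reading* is the average reward.

A *trial of order $k$*, with $n=2^k$, has two steps.

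1. Run a fresh copy of $A_k$ and list the $n$ arms pulled, with repetitions. The *score* of the trial is the average reward of this run minus $\sqrt{b/n}$.
2. For each $h\in\{1,2,4,\dots,n\}$, draw $n/h$ entries of the list independently and uniformly, and probe each at level $h$. Each resulting pair (arm, reading) is a *sentinel of level $h$*.

A trial uses $n+(k+1)bn\le b^2n$ pulls.

The algorithm runs in *epochs*. An epoch goes through *phases* $j=0,1,\dots$ until an alarm is raised. All data are then discarded and a new epoch begins. Phase $j$ is scheduled for $b^52^j$ rounds, dealt cyclically into $b$ *tracks* of $b^42^j$ pulls each. These are used as follows.

**Survey.** One track is cut into $b^2$ blocks of $b^22^j$ pulls. Each order $k\le j$ is assigned $b$ of the blocks. Such a block is cut into $2^{j-k}$ slots of $b^22^k$ pulls, and a trial of order $k$ is run in one slot chosen uniformly at random.

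**Patrol.** If $j\ge1$, let $\mathcal K_h$ be the list of all sentinels of level $h$ created in phase $j-1$. Each level $h\le2^{j-1}$ has its own track. That track repeatedly draws a uniform element of $\mathcal K_h$ and probes its arm at level $h$. An alarm is raised if the new and stored readings differ by more than $1/(2\sqrt h)$.

**Filling.** All other rounds of the phase are given to successive fresh copies of $A_j$.

**Reward test.** If $j\ge1$, let $v$ be the highest score of phase $j-1$. An alarm is raised as soon as the sum of $v-X(t)$ over the current phase exceeds $2b^7\gamma_j$.

Restarts, randomly timed runs and the reward test are adapted from Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). As in those works, $L$ is not an input. The second step of a trial follows Levin's work investment strategy from property testing (see Goldreich, 2017).

**Theorem 2.** *Suppose that (5) holds and that $A_j$ is a $(2^j,\gamma_j)$-certifier for $\Theta$ for all $j\le K$. In every environment with at most $L$ pieces, Patrol satisfies*
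$$\mathbb E[\operatorname{Reg}(T)]\le C\,\gamma_K\left(L+\frac T{2^K}\right)\log^8T .$$

Nothing is assumed about $A_j$ for $j>K$, which will matter when $s$ is unknown. By (2), we may take $\gamma_j=2\Gamma(2^j)$ and $K=\lfloor\log_2(T/L)\rfloor$. Together with Theorem 1, this proves (1).

### 4.2 Sketch of the proof

We state four lemmas here and prove them in Appendix D. Put $M=L+T/2^K$. Let $\mathcal N$ be the event that
$$\Big|\sum_{t\in J}\xi_t\Big|\le\tfrac15\sqrt{b|J|}$$
for every arithmetic progression $J\subset\{1,\dots,T\}$ of step $1$ or $b$. The regret of a phase $j\ge1$, played on a set $P$ of rounds, splits as
$$\sum_{t\in P}\big(v-\mu_{I(t)}(t)\big)+\sum_{t\in P}\big(\mu_*(t)-v\big). \tag{6}$$

**Lemma 2.** *The expected number of epochs is at most $2M$. The expected number of phases is at most $bM$.*

**Main argument.** By (C1), an epoch is unlikely to end before it meets a switch or completes phase $K$.

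**Lemma 3.** *On $\mathcal N$, the first sum in (6) is at most $3b^7\gamma_j$.*

**Main argument.** The reward test observes this sum up to noise.

For a phase $j\ge1$, let $\ell$ be the number of pieces that meet the preceding phase. Call the phase *regular* if $2\ell\le2^{j-1}$. In that case, let $k$ be the largest integer with $k\le K$ and $2\ell\,2^k\le2^{j-1}$. Then
$$2^{j-k}\le8\ell+2^{j-K}. \tag{7}$$
Call a sentinel $(a,y)$ of level $h$ *stale for $\lambda$* if $|y-\lambda_a|\ge4/(5\sqrt h)$.

**Lemma 4.** *There is an event $\mathcal G$ of probability at least $1-T^{-20}$ such that the following holds on $\mathcal N\cap\mathcal G$. Consider a regular phase, and a model $\lambda$ of the environment with $x:=\lambda_*-v\ge2b\gamma_k2^{-k}$. Then for some level $h\le b\gamma_k/x$, the fraction of $\mathcal K_h$ that is stale for $\lambda$ is at least*
$$\frac{hx}{b^22^{j-k}\gamma_k}.$$

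**Main argument.** A trial of order $k$ often avoids all switches. Sampling then turns the evidence given by (C2) into a comparable number of stale sentinels.

**Lemma 5.** *We have*
$$\mathbb E\Big[\mathbf 1_{\mathcal N\cap\mathcal G}\sum_{\text{regular phases}}\ \sum_{t\in P}\big(\mu_*(t)-v\big)_+\Big]\le Cb^7\gamma_KM .$$

**Main argument.** By Lemma 4, alarms occur at a rate proportional to the excess $\mu_*(t)-v$.

## 5 Optimality, ranges of sparsity and long pieces

### 5.1 Strong and weak sparsity

Define
$$\psi(n)=\min\Big\{n,\ \sqrt{dn},\ \frac d{\varepsilon^2}+\frac{\sqrt{sn}}\varepsilon\Big\},\qquad\Psi=L\,\psi(T/L).$$

**Theorem 3.** *Let $2\le s\le d/2$, $0<\varepsilon\le1/4$ and $2\le L\le T$. For the class $\mathcal S(d,s,\varepsilon)$,*
$$c\,\Psi\le R(L,T)\le C\,\Psi\log^9T .$$
*Moreover, a single policy, given only $d$, $\varepsilon$ and $T$, has expected regret at most $C\Psi\log^{12}T$ for all such $s$ and $L$.*

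The proof is in Appendices A and B. When $s/\varepsilon^2\ge d$, sparsity does not improve the rate. When $s/\varepsilon^2<d$, there are four regimes.

| Average piece length $T/L$ | Regret, up to logarithms |
|---|---|
| at most $d$ | $T$ |
| from $d$ to $d/\varepsilon^4$ | $\sqrt{dLT}$ |
| from $d/\varepsilon^4$ to $d^2/(s\varepsilon^2)$ | $Ld/\varepsilon^2$ |
| at least $d^2/(s\varepsilon^2)$ | $\sqrt{sLT}/\varepsilon$ |

The third line is the cost of finding the good arms, and the fourth is the cost of watching them.

The second claim of Theorem 3 answers, for switching environments, the question of Kwon et al. (2017) about unknown $s$. In a constant environment the mere existence of $s$ excludes no alternative. With switches it says that the number of good arms is conserved, and this is as useful as knowing the number, up to logarithms.

Exact conservation is necessary. If the number of good arms may be either $s-1$ or $s$, the minimax regret is at least $c\min\{T,\sqrt{dLT}\}$ (Appendix A).

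### 5.2 Long pieces

Let $0<\eta\le1$, and let $\Theta$ be any nonempty subset of $[-1,1]^d\cap(\eta\mathbb Z)^d$. With $\Delta_i=\mu_*-\mu_i$, define
$$G(\mu)=\min\Big\{\sum_ic_i\Delta_i\ :\ c\in\mathbb R_+^d,\ \ \sum_ic_i(\lambda_i-\mu_i)^2\ge\lambda_*-\mu_*\ \text{ for all }\lambda\in\Theta\Big\},$$
and put $G=1+\max_{\mu\in\Theta}G(\mu)$.

**Theorem 4.** *We have $G\le d$. For $n\ge d^2/\eta^4$,*
$$\tfrac14\sqrt{Gn}\le\Gamma(n)\le C\sqrt{Gn}\,\log(2n).$$

By (1), $G$ plays the role of the number of arms when the pieces are long. For sparse vectors the program can be solved up to a constant.

**Proposition 1.** *Let $\Theta$ consist of the vectors of $[0,1]^d\cap(\eta\mathbb Z)^d$ with exactly $s$ positive components, where $2\le s<d$. Let $\mu\in\Theta$ satisfy $1/2\ge\mu_1>\mu_2\ge\dots\ge\mu_s>0$, and put*
$$H=\sum_{i=2}^s\frac{\Delta_i}{\mu_i^2},\qquad F=\min\Big\{d-s,\ \sqrt{(d-s)\mu_1H},\ H\Big\}.$$
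*Then $(s-1+F)/12\le G(\mu)\le s-1+2F$.*

The second term of $F$ is smaller than the first exactly when $(d-s)/\mu_1>H$. This is the strong sparsity condition of Kwon et al. (2017). The geometric mean appears because small improvements are cheapest to detect on the good arms, while large ones are cheapest to detect on the bad arms. Both results are proved in Appendix C.

## 6 Conclusions and Open Questions

Under switches, the value of prior knowledge is measured by the cost of certifying a constant environment. Knowing that the number of good arms is conserved can lower this cost by a power of $d/s$, even when that number is unknown.

Several questions remain. The equivalence (1) does not resolve regret below $\sqrt{LT}$, which is why Theorem 3 excludes $s=1$. The logarithmic factors are large, and Patrol is not intended as a practical algorithm. The analysis uses the fact that the environment is fixed in advance. Finally, the sparse policy needs $\varepsilon$, and we do not know the price of adapting to it.

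## A Lower Bound for Sparse Models

By (4), it suffices to prove $R(2,n)\ge c\psi(n)$ for every integer $n\ge1$. Fix a policy with expected regret at most $r$ in all environments with at most two pieces. Let $N_a$ be the number of pulls of arm $a$, and let $e_a$ be the corresponding unit vector.

Some arm is pulled first with probability at most $1/4$. Giving it mean $1$, and all other arms mean $0$ or $\varepsilon$, shows that $r\ge1/2$.

All pairs below have $\lambda_*-\mu_*=1/2$. For such a pair, (3) gives $n\le1680r(1+D_n)$ with probability at least $3/4$. Therefore, for any $z>0$,
$$\mathbb P_\mu[D_n\le700r/z]>1/4\quad\Longrightarrow\quad r\ge c\min\{n,\sqrt{zn}\}. \tag{8}$$

Define $\nu$ by $\nu_1=1/2$, $\nu_a=\varepsilon$ for $1<a<s$, and $\nu_a=0$ for $a\ge s$. This vector has $s-1$ good arms.

**Watching the good arms.** Let $\mu=\nu+\varepsilon e_s$. Every arm other than arm 1 has gap at least $1/4$, so $\sum_{a\ne1}\mathbb E_\mu N_a\le4r$. Choose $i\in\{2,\dots,s\}$ and $j>s$ with the fewest expected pulls, and put $\lambda=\mu-\varepsilon e_i+e_j$. Then
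$$\mathbb E_\mu D_n\le4r\Big(\frac{\varepsilon^2}{s-1}+\frac1{d-s}\Big)\le\frac{16r}{\min\{s/\varepsilon^2,\,d\}}.$$
Markov's inequality and (8) give $r\ge c\min\{n,\sqrt{dn},\sqrt{sn}/\varepsilon\}$.

**Finding the good arms.** Suppose that $r\le d/(400\varepsilon^2)$, and put $m=\lceil40r\rceil\le42r$. Stop the policy at its $m$-th pull of an arm other than 1, or at time $n$ if that comes first. Let $N'_a$ be the stopped pull counts.

Among the $d-s+1$ arms $a\ge s$, there are two distinct arms $i,j$ with
$$\mathbb E_\nu N'_i,\ \mathbb E_\nu N'_j\le m/(d-s)\le2m/d .$$
Put $\mu=\nu+\varepsilon e_i$ and $\lambda=\nu+e_j$. Both belong to $\mathcal S(d,s,\varepsilon)$.

The Kullback–Leibler divergence of the stopped law under $\nu$ from that under $\mu$ is $\varepsilon^2\mathbb E_\nu N'_i/2\le42/400$. By Pinsker's inequality, their total variation distance is at most $1/4$. With Markov's inequality under $\nu$, this gives
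$$\mathbb P_\mu[N_i'+N_j'>16m/d]\le1/4+1/4 .$$
Under $\mu$, the $m$-th pull of an arm other than 1 occurs with probability at most $4r/m\le1/10$. So with probability at least $2/5$,
$$D_n\le N_i+N_j\le16m/d\le700r/d .$$
By (8), $r\ge c\min\{n,\sqrt{dn}\}$. Without the assumption on $r$, we conclude that $r\ge c\min\{n,\sqrt{dn},d/\varepsilon^2\}$.

The larger of the two bounds is at least $c\psi(n)$. $\square$

If $s-1$ good arms are also allowed, take $\mu=\nu$ and $\lambda=\nu+e_j$, where $j\ge s$ has the fewest expected pulls. Then $\mathbb E_\mu D_n\le8r/d$. By (8) and (4), the minimax regret is at least $c\min\{T,\sqrt{dLT}\}$.

## B Certifiers for Sparse Models

We use one known result. With $d$ arms, 1-sub-Gaussian rewards and horizon $m$, MOSS has expected regret at most $39\sqrt{dm}+\sum_i\Delta_i$ (Lattimore and Szepesvári, 2020, Theorem 9.1). Regret on $[-1,1]^d$ is also at most $2m$, so it is at most $41\sqrt{dm}$.

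**Lemma 6.** *For every power of two $n$, the cube $[-1,1]^d$ has an $(n,C\sqrt{dn}\log(2n))$-certifier for which the probability in (C2) is at least $3/4$.*

*Proof.* Put $\kappa=41\sqrt d$. For each $i\ge1$ with $4^i\le n$, run $2^i$ fresh copies of MOSS with horizon $n/4^i$. This takes fewer than $n$ rounds. Give the rest to one more copy. Each value of $i$, and the last copy, contributes expected regret at most $\kappa\sqrt n$. This proves (C1).

Let $g=\lambda_*-\mu_*$. If $g<800\kappa/\sqrt n$, the inequality in (C2) always holds. Otherwise, take the largest $i\ge1$ with $g\ge400\kappa2^i/\sqrt n$. Since $g\le2$, we have $4^i\le n$.

Lemma 1 applies to each copy of horizon $w=n/4^i$, with $r=\kappa\sqrt w$. With probability at least $3/4$, at least half of these copies gather evidence above 1. Then $D_n\ge2^{i-1}$, and
$$ng<800\kappa\sqrt n\,2^i\le1600\kappa\sqrt n\,D_n .\qquad\square$$

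### B.1 Known $s$

Put $\gamma_j=C_1\psi(2^j)\log T$ for a large universal constant $C_1$. These numbers satisfy (5). We construct $A_j$ for $n=2^j\le T$, since larger indices are never used.

If $\psi(n)=\min\{n,\sqrt{dn}\}$, take the certifier of Lemma 6. It does not depend on $s$, and it is an $(n,\gamma_j)$-certifier for the whole cube. This case covers all $n\le d/\varepsilon^4$.

Otherwise $d<n\le T$. Define a *scan* as pulling every arm $q=\lceil32\varepsilon^{-2}\log T\rceil$ times. In a constant environment, all empirical means of a scan have error below $\varepsilon/2$, except with probability $2de^{-q\varepsilon^2/8}\le2T^{-3}$. The policy $A_j$ has three steps.

1. Perform a scan, and let $S$ be the $s$ arms with the highest empirical means.
2. Pull each arm of $S$ exactly $\lceil\varepsilon^{-1}\sqrt{n/s}\rceil$ times.
3. Run the certifier of Lemma 6 on $S$ with horizon $n/2$. Fill the remaining rounds with a second, truncated copy.

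Step 2 plays the role of the force-log phase of Kwon et al. (2017).

Steps 1 and 2 use at most $C\psi(n)\log T$ pulls. If they need more than $n/2$ pulls, then $\gamma_j\ge2n$ and any policy is a certifier. Otherwise the expected regret is at most $C\psi(n)\log T+4nT^{-3}$, which gives (C1).

For (C2), note that $S$ is the set of good arms of $\mu$ with probability at least $3/4$. Condition on this event.

- If $\lambda$ has the same good arms, both maxima are attained in $S$. Step 3 then gives the inequality in (C2) with probability at least $3/4$, and $(3/4)^2>1/2$.
- If not, some $i\in S$ has $\lambda_i\le0$, because both models have exactly $s$ good arms. Step 2 then gives $D_n\ge\varepsilon\sqrt{n/s}$, so $n(\lambda_*-\mu_*)\le n\le(\sqrt{sn}/\varepsilon)D_n$.

Theorem 2 with $K=\lfloor\log_2(T/L)\rfloor$ now gives the bound $C\Psi\log^9T$. $\square$

### B.2 Unknown $s$

If $T\le d/\varepsilon^4$, the policy above does not use $s$. Assume that $T>d/\varepsilon^4$, so that $\Psi\ge d/\varepsilon^2$.

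Divide time into periods $p=0,1,\dots$, the last one truncated. Period $p$ has $b$ blocks, each made of $2^p$ slots of $dq$ rounds. At the start of the period, draw one slot uniformly in each block, and reserve it for a scan. Each scan counts the empirical means above $\varepsilon/2$. Let $\hat s_p$ be a median of the $b$ counts, taken in $\{1,\dots,d\}$ after clipping.

On the other rounds of period $p\ge1$, run a fresh copy of Patrol with the inputs of Appendix B.1 for $\hat s_{p-1}$. Its horizon is the number $T'\le T$ of these rounds. Given the past and the chosen slots, this copy faces a fixed environment with at most $L$ pieces.

The scans of one period cost at most $2bdq\le C\Psi\log^2T$. For the other rounds there are two cases.

- Suppose that $2^{p-1}\ge8L$. Each scan of period $p-1$ avoids all switches with probability at least $7/8$. It therefore returns $s$ with probability at least $3/4$, independently of the others. By Hoeffding's inequality, $\hat s_{p-1}=s$ except with probability $e^{-b/8}$. The expected regret is then at most $C\Psi\log^9T$.
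- Suppose that $2^{p-1}<8L$. Then $T'\le CLd\varepsilon^{-2}\log^2T$. Let $2^K$ be the largest power of two not exceeding $\min\{T/L,d/\varepsilon^2\}$. The policies $A_0,\dots,A_K$ are certifiers for the cube, whatever $\hat s_{p-1}$ is. Also $\gamma_K\le C\psi(T/L)\log T$ and $T'/2^K\le CL\log^2T$. Theorem 2 bounds the expected regret by $C\Psi\log^{11}T$.

There are at most $1+\log_2T$ periods, which completes the proof of Theorem 3. $\square$

## C Proofs for Long Pieces

*Proof of Theorem 4.* Any positive value of $g=\lambda_*-\mu_*$ is at least $\eta$. The choice $c_i=1/\Delta_i$ on suboptimal arms and $c_i=1/\eta$ on optimal arms is feasible, since a best arm of $\lambda$ alone contributes at least $g$. Hence $G\le d$.

For the lower bound, take a power of two $m\in(n/2,n]$ and an $(m,\gamma)$-certifier with $\gamma\ge\sqrt n$. If $\gamma\ge m\eta/2$, then $\gamma\ge n\eta/4\ge\sqrt{Gn}/4$.

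Otherwise $mg/\gamma\ge2$ whenever $g>0$, and (C2) gives $\mathbb E_\mu D_m\ge mg/(4\gamma)$. So $c_i=4\gamma\,\mathbb E_\mu N_i/m$ is feasible. By (C1), $G(\mu)\le4\gamma^2/m$. Thus $G\le9\gamma^2/n$.

For the upper bound, put $\gamma=C_2\sqrt{Gn}\log(2n)$ with $C_2$ large. Then $\gamma\ge C_2d\eta^{-2}\log(2n)$. Fix a power of two $m\le n$. We may assume that $2m>\gamma$, since otherwise any policy is a certifier.

First pull each arm $\lceil32\eta^{-2}\log(2n)\rceil$ times, and round the empirical means to the grid. This identifies $\mu$ except with probability at most $1/(8n^3)$. If the rounded vector is not in $\Theta$, play arbitrarily.

Otherwise take an optimal solution $c$ for that vector. We may assume that $c_i\le2/\eta^2$, since capping at this value preserves feasibility. Pull each arm $i$ another $\lceil c_im/\gamma\rceil$ times, and then pull a best arm until the end.

For large $C_2$, the first two stages fit in $m$ rounds. The expected regret is at most $Cd\eta^{-2}\log(2n)+Gm/\gamma\le\gamma$. When $\mu$ is identified, $D_m\ge mg/\gamma$ for every $\lambda$. So the policy is an $(m,\gamma)$-certifier. $\square$

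*Proof of Proposition 1.* For the upper bound, fix $\beta\in[0,1]$ and take
$$c_1=\eta^{-2},\qquad c_i=\frac1{\Delta_i}+\frac\beta{\mu_i^2}\ \ (2\le i\le s),\qquad c_j=\frac{\mathbf 1\{\beta<1\}}{\mu_1+\beta}\ \ (j>s).$$
Let $g=\lambda_*-\mu_1\in(0,1]$. The constraint holds if $\lambda_1\ne\mu_1$, or if a best arm of $\lambda$ lies in $\{2,\dots,s\}$. Otherwise some arm $j>s$ rises to $\mu_1+g$, and some arm of $\{2,\dots,s\}$ falls to 0. The left side of the constraint is then at least $\beta+c_j(\mu_1+g)^2\ge g$.

The cost is at most $s-1+\beta H+\mathbf 1\{\beta<1\}(d-s)\mu_1/(\mu_1+\beta)$. Taking the best of $\beta=0$, $\beta=1$ and $\beta=\min\{1,\sqrt{(d-s)\mu_1/H}\}$ gives at most $s-1+2F$.

For the lower bound, let $c$ be feasible. Raising arm $i\in\{2,\dots,s\}$ to $\mu_1+\Delta_i$ shows that $c_i\Delta_i\ge1/4$. So the cost is at least $(s-1)/4$.

Put $\beta=\min_{2\le i\le s}c_i\mu_i^2$. The good arms cost at least $\beta H$, which is at least $F/8$ if $\beta\ge1/8$. If $\beta<1/8$, let $g$ be the least positive multiple of $\mu_1$ with $g\ge2\beta$. Either $g=\mu_1$ or $g<4\beta$, so $g\le1/2$.

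Lower to 0 an arm attaining $\beta$, and raise an arm $j>s$ to $\mu_1+g\le2g$. The constraint gives $c_j\ge1/(8g)$. The cost is therefore at least
$$\beta H+\frac{(d-s)\mu_1}{8g},$$
which is at least $F/8$ in both cases. Finally, $\max\{(s-1)/4,\,F/8\}\ge(s-1+F)/12$. $\square$

## D Analysis of the Patrol algorithm

Every phase that starts has $2^j\le T$, so $b\ge500(j+1)$. The definition of $\mathcal N$ involves at most $2T^2$ progressions, so
$$\mathbb P[\mathcal N^c]\le4T^2e^{-b/50}\le T^{-20}.$$
On $\mathcal N$, a probe of level $h$ made within one piece has error at most $1/(5\sqrt h)$. In phase $j\ge1$, the lists have deterministic sizes, with
$$b2^{j-1}/h\le|\mathcal K_h|\le b2^j/h . \tag{9}$$

Let $Z$ be the total number of phases. For each phase, let $\ell'$ be the number of pieces that meet the rounds actually played in it. Phases occupy disjoint intervals, and each phase $j\ge1$ follows a completed phase $j-1$. Summing over all phases with $j\ge1$, we get
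$$\sum2^j\le2T,\qquad\sum\ell\le L+Z,\qquad\sum\ell'\le L+Z. \tag{10}$$

*Proof of Lemma 2.* Condition on the past at the start of an epoch, and let $\mu$ be the current model. Until the current piece ends, the epoch coincides with a run in the constant environment $\mu$. Consider that run with alarms ignored, and a phase $j\le\min\{K,\log_2T\}$.

By (C1), a sentinel from a trial of order $k$ has expected gap at most $\gamma_k/2^k$. The expected regret of the phase has three parts.

- Each trial costs at most $b^2\gamma_j$, and there are at most $b^2$ trials.
- Filling uses at most $b^5$ copies of $A_j$, which cost at most $b^5\gamma_j$ in total.
- The expected gaps in $\mathcal K_h$ sum to at most $bj\gamma_j/h$. By (9), each patrol pull costs at most $2j\gamma_j/2^j$. The $j$ patrol tracks therefore cost at most $2j^2b^4\gamma_j$.

The total is at most $b^6\gamma_j$. By Markov's inequality and a union bound, all these phases have regret at most $b^7\gamma_j$, except with probability $(1+\log_2T)/b\le1/4$. The inequalities defining $\mathcal N$, restricted to future rounds, also fail with probability at most $1/4$.

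Suppose that neither failure occurs. Two readings of a sentinel then differ by at most $2/(5\sqrt h)$. Also $v\le\mu_*$, so the sum in the reward test is at most $b^7\gamma_j+b^32^{j/2}\le2b^7\gamma_j$. No alarm is raised.

So each epoch, with conditional probability at least $1/2$, reaches the last round of a piece or completes phase $K$. At most $L+T/2^K=M$ epochs can do so. The expected number of epochs is thus at most $2M$. Each has at most $1+\log_2T\le b/2$ phases. $\square$

*Proof of Lemma 3.* Before the last round of the phase, the reward test has not fired. On $\mathcal N$, the noise summed over those rounds is at most $b^32^{j/2}\le b^3\gamma_j$ in absolute value. Also $v\le1$ on $\mathcal N$, so the last round adds at most 2. The total is at most $2b^7\gamma_j+b^3\gamma_j+2\le3b^7\gamma_j$. $\square$

*Proof of Lemma 4.* Condition on the past at the start of a phase $j-1$ that is scheduled to end before $T$. Since the environment is fixed, the values of $\ell$ and $k$ for its successor are already determined. Assume that the successor would be regular. Write $n=2^k$ and $\gamma=\gamma_k$, and fix a model $\lambda$ of the environment.

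With alarms ignored, the $b$ trials of order $k$ are independent. Call such a trial *successful* if the following three conditions hold.

1. Its slot lies within one piece. Let $\mu$ be the model of that piece, and put $g=\lambda_*-\mu_*$.
2. Its run of $A_k$ has regret at most $4\gamma$ and satisfies $ng\le\gamma(1+D_n)$.
3. If $g\ge b\gamma/n$, then for some level $h$, at least $4ng/(b\gamma)$ of its sentinels of level $h$ have an arm $a$ with $|\lambda_a-\mu_a|\ge h^{-1/2}$.

The block has $2^{j-1-k}\ge2\ell$ slots, and fewer than $\ell$ of them contain a switch. So condition 1 has probability at least $1/2$. Given such a slot, condition 2 has probability at least $1/2-1/4$, by (C1), (C2) and Markov's inequality.

Now condition on a run satisfying the first two conditions, with $g\ge b\gamma/n$. Let $u_h$ be the number of its pulls of arms with $(\lambda_a-\mu_a)^2\ge1/h$. Every $z\in[0,4]$ satisfies
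$$z\le\frac1n+\sum_{h\in\{1,2,4,\dots,n\}}\frac4h\,\mathbf 1\{z\ge1/h\}.$$
Therefore $D_n\le1+4\sum_hu_h/h$, and some level has
$$\frac{u_h}h\ \ge\ \frac{ng/\gamma-2}{4(k+1)}\ \ge\ \frac{8ng}{b\gamma}\ \ge\ 8 .$$
The number of sentinels of that level drawn among these $u_h$ pulls is binomial with mean $u_h/h$. By Chebyshev's inequality, it is at least half its mean with probability at least $1/2$. This gives condition 3.

Each trial is thus successful with probability at least $1/16$. Let $\mathcal G$ be the event that, for every regular phase and every model $\lambda$ of the environment, the preceding phase contains a successful trial. There are at most $T$ phases and $T$ such models, so $\mathbb P[\mathcal G^c]\le T^2e^{-b/16}\le T^{-20}$.

On $\mathcal N\cap\mathcal G$, take a successful trial. Since $\gamma\ge\sqrt n$, its score gives
$$v\ge\mu_*-4\gamma/n-2\sqrt{b/n}\ge\mu_*-b\gamma/n .$$
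If $x=\lambda_*-v\ge2b\gamma/n$, it follows that $g\ge x/2\ge b\gamma/n$. Condition 3 and the accuracy of the readings then give at least $nx/(b\gamma)$ sentinels of some level $h$ that are stale for $\lambda$.

The trial has only $n/h$ sentinels of that level, so $h\le b\gamma/x$. Dividing by the upper bound in (9) gives the stated fraction. $\square$

*Proof of Lemma 5.* Condition on the past at the start of a regular phase. If a scheduled patrol probe lies within one piece, with model $\lambda$, call it a *hit* when it draws a sentinel that is stale for $\lambda$. Let $\rho$ be the probability that it is a hit. For a probe that does not lie within one piece, set $\rho=0$. All these numbers are determined by the conditioning.

Let $\Sigma$ be the sum of $\rho$ over the probes that begin with no earlier hit on their track in this phase. Its conditional expectation is the expected number of tracks with a hit, which is at most $b$.

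On $\mathcal N$, a completed hit raises an alarm, because its two readings differ by at least $3/(5\sqrt h)$. So on $\mathcal N$, the sum $\Sigma$ includes every patrol probe that begins in the phase.

Work on $\mathcal N\cap\mathcal G$. The rounds with $\mu_*(t)-v<2b\gamma_k2^{-k}$ contribute at most $2b^62^{j-k}\gamma_k$ in total.

Consider any other piece. Suppose that it meets $P$ in $w$ rounds and has excess $x$, and take the level $h$ from Lemma 4. The probes of level $h$ occupy consecutive spans of $b^2h$ rounds. If $m$ of them lie within these $w$ rounds, then $w\le b^2h(m+2)$. Lemma 4 gives
$$wx\le b^2hx\,m+2b^2hx\le b^42^{j-k}\gamma_k\sum\rho+2b^3\gamma_k,$$
where the sum is over those $m$ probes. Different pieces use different probes. Hence
$$\sum_{t\in P}(\mu_*(t)-v)_+\le(2b^6+b^4\Sigma)\,2^{j-k}\gamma_K+2b^3\gamma_K\,\ell' .$$

The right side is nonnegative, and $2^{j-k}$ is known at the start of the phase. So we may drop the indicator of $\mathcal N\cap\mathcal G$ and replace $\Sigma$ by $b$ in expectation. Summing over phases with (7), (10) and Lemma 2 gives at most
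$$Cb^6\gamma_K\big(L+\mathbb EZ+T/2^K\big)\le Cb^7\gamma_KM .\qquad\square$$

*Proof of Theorem 2.* The complement of $\mathcal N\cap\mathcal G$ contributes at most $4T^{-19}$ to the expected regret. Each phase $0$ costs at most $2b^5$. Each phase $j\ge1$ that is not regular costs at most $2b^52^j\le8b^5\ell$. By (10) and Lemma 2, these phases cost at most $Cb^6M$ in expectation.

For the regular phases we use (6). By (5), $\gamma_j\le\gamma_K(1+2^{j-K})$. Lemmas 2 and 3, with (10), bound the expected total of the first sums on $\mathcal N\cap\mathcal G$ by
$$3b^7\gamma_K\big(\mathbb EZ+2T/2^K\big)\le Cb^8\gamma_KM .$$
Lemma 5 bounds the second sums. Since $\gamma_K\ge1$ and $b\le C\log T$, the theorem follows. $\square$
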